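# Closed-form statistics of Hawkes processes with inhibition at the onset of oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rectified multivariate Hawkes processes with baseline intensities of order $N$ and signed, exponentially decaying kernels of bounded variation. The weights lie within $O(1/N)$ of a simple oscillatory instability of a positive equilibrium. When rectification damps the critical mode, we show that the complex amplitude of the oscillation, started from equilibrium, converges on the time scale $N$ to an Ornstein–Uhlenbeck process obliquely reflected in a disc. Under two further global stability conditions, we obtain closed-form long-time limits for the joint cumulants of all orders of the membrane potentials and for their distribution, which is the semicircle law at the critical point. All conditions are verified for a class of inhibitory networks of arbitrary size and for excitatory-inhibitory pairs. On the stable side of this regime, the linear cumulant formulas evaluated at negative weights overestimate the variance by an explicit factor which can be arbitrarily large, although the intensities vanish only for a fraction $O(N^{-3/5})$ of the time.

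**Key words:** Multivariate Hawkes processes; inhibition; nearly unstable processes; reflected diffusions; cumulants; semicircle law; membrane potentials.

## 1 Introduction

Hawkes processes [14] are a standard model for relating the connectivity of a neuronal network to the statistics of its spike trains, see e.g. [19], [20]. In the excitatory case their cumulants can be computed from the cluster representation [17]. Privault and Thieullen [21] gave a recursion for the joint cumulants of all orders of the associated membrane potentials, and used it to approximate their densities and to follow their dependence on a gain $\alpha$ multiplying the weight matrix.

With inhibition, the intensity has to be replaced by its positive part and the cluster representation is lost. The linear formulas are nevertheless commonly evaluated at negative weights, and [21] reports that they remain numerically accurate in the absence of long periods of inactivity. Approximate corrections have been proposed in [13], [19]. Rigorous results include limit theorems based on renewal [5], [7] and Gaussian fluctuations around mean-field limits [15]. In general, even the existence of a stationary regime is undecidable [1].

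As the gain increases, the linear cumulants eventually diverge when a characteristic root reaches the imaginary axis. For excitatory networks this happens at the origin, and leads to the square-root diffusions and their rough analogues of Jaisson and Rosenbaum [16], see [12] for recent developments. With inhibition, a pair of roots can instead reach $\pm i\omega$ while all mean rates stay bounded. This is the classical mechanism for network rhythms [4], [10]. Weakly damped oscillations driven by population noise have an Ornstein–Uhlenbeck amplitude [2]. At a Hopf point of mean-field spin models with smooth rates, Dai Pra and Tovazzi [8] obtained an amplitude of order $N^{-1/4}$, evolving on the time scale $N^{1/2}$ under a cubic drift. That analysis does not apply to rectified intensities, which are exactly linear near a positive equilibrium.

In this paper we determine the statistics of the rectified process in a window of width $1/N$ around the oscillatory instability, where $N$ is the size of the baseline intensity. Under the spectral and sign conditions (A1)–(A3) below, Theorem 2.1 shows that the fluctuations become as large as the mean on the time scale $N$. Rectification survives in the limit as an oblique reflection on a circle, and the time spent at zero intensity, divided by $N^{2/5}$, converges to an explicit multiple of the boundary local time.

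Under the additional global conditions (A4)–(A5), Theorem 2.2 gives the long-time limit together with all moments. It yields closed forms for the limiting cumulants and densities of the membrane potentials. In particular, Corollary 4.3 shows that rare and brief inactivity is not sufficient for the validity of the linear formulas.

The proofs combine averaging over a fast rotation, as in [2], [8], with the classical idea that a steep restoring force approximates a reflection [18]. Here the force acts during a vanishing part of each period, and it has memory. Its exponent $3/2$ is familiar from deterministic piecewise linear systems [11].

Section 2 contains the limit theorems, and Section 3 gives two families of networks satisfying all their hypotheses. Cumulants and densities are computed in Section 4. The proofs for Sections 2 and 3 are collected in the appendices.

## 2 Nearly unstable Hawkes processes with inhibition

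Let $H=(H_1,\ldots,H_m)$ be a point process without common jumps, with stochastic intensities $\lambda_j(t)=Nx_j^+(t)$, where
$$
x(t)=\nu_N(t)+\frac{\alpha_N}{N}\int_{[0,t)}\gamma(t-s)\,dH(s),\qquad \alpha_N=1+\frac cN,\quad c\in\mathbb R. \tag{2.1}
$$
Positive parts $x^+$ and negative parts $x^-=x^+-x$ are taken componentwise, and the signed kernel $\gamma_{j,k}$ describes the action of unit $k$ on unit $j$. This is the nonlinear model of [21, §3], with baseline $N\nu_N$ and gain $\alpha_N$. Equivalently, $H_j$ counts the spikes of a population of $N$ neurons with weights of order $1/N$, as in [9]. The process is constructed by thinning [3], and its moments are locally bounded in time by comparison with a linear birth process.

We write $\hat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$ and $\Delta(z)=I-\hat\gamma(z)$. We fix $\nu\in\mathbb R^m$ and assume the following.

**(A1)** We have $\gamma(t)=\mu([0,t))$, where $\mu$ is a matrix of signed measures with $\mu(\mathbb R_+)=0$ and $\int e^{b_0t}|\mu|(dt)<\infty$ for some $b_0>0$.

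**(A2)** The only zeros of $\det\Delta$ in $\{\operatorname{Re}z\ge0\}$ are two simple zeros $\pm i\omega$, $\omega>0$. The vector $x^*:=\Delta(0)^{-1}\nu$ has positive entries.

Condition (A1) covers exponential kernels, delays and step functions. By the Perron–Frobenius theorem, (A2) requires inhibition.

The residue of $\Delta^{-1}$ at $i\omega$ has rank one, and we write it as $vu^\top$ with $u,v\in\mathbb C^m$. The oscillation $x^*+2\operatorname{Re}(ve^{i\omega t}z)$ is nonnegative at all times if and only if $|z|\le R$, where
$$
R:=\min_{j}\frac{x_j^*}{2|v_j|}.
$$
Let $K$ be the set of indices attaining this minimum, and let $\chi:=\sum_{k\in K}u_kv_k$.

**(A3)** We have $\operatorname{Re}\chi>0$.

The number $u_kv_k$ is the derivative of the critical root with respect to the gain of unit $k$. Thus (A3) says that weakening the units which reach zero first damps the oscillation.

Set
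$$
a:=c\operatorname{Re}(u^\top v),\qquad \sigma^2:=\sum_{j=1}^m|u_j|^2x_j^*,\qquad \beta:=\frac{\operatorname{Im}\chi}{\operatorname{Re}\chi},\qquad c_0:=\frac4{3\pi}\sqrt{\frac2R}.
$$
Let $B$ be a complex Brownian motion with $\mathbb E|B(\tau)|^2=\tau$, and consider the equation
$$
dZ=aZ\,d\tau+\sigma\,dB-(1+i\beta)\frac ZR\,dL,\qquad |Z|\le R, \tag{2.2}
$$
where $L$ is continuous and nondecreasing, starts from $0$, and increases only when $|Z|=R$. By Lemma C.1, this equation has a solution which is unique in law, and its invariant distribution is
$$
\Pi_a(dz)\ \propto\ e^{2a|z|^2/\sigma^2}\mathbf 1_{\{|z|\le R\}}\,dz .
$$

Let $\Delta_N=I-\alpha_N\hat\gamma$ and $x_N^*=\Delta_N(0)^{-1}\nu$. Denote by $z_N$ the zero of $\det\Delta_N$ close to $i\omega$, and set $\omega_N=\operatorname{Im}z_N$ and $P=2\pi/\omega_N$. Finally, let
$$
D_j(t)=\int_0^t\mathbf 1_{\{\lambda_j(s)=0\}}\,ds
$$
be the time of inactivity of unit $j$.

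**Theorem 2.1.** *Assume (A1)–(A3), and start the network from its equilibrium rates, that is, take $\nu_N(t)=\nu+\alpha_N\int_t^\infty\gamma(s)x_N^*\,ds$. There are complex-valued processes $Z^N$ such that the following hold for every $T>0$ as $N\to\infty$.*

*a) We have, in probability,*
$$
\sup_{0\le t\le NT}\big|x(t)-x^*-2\operatorname{Re}\big(ve^{i\omega_Nt}Z^N(t/N)\big)\big|\longrightarrow0 .
$$

*b) Let $(Z,L)$ solve (2.2) with $Z(0)=0$. For $k\in K$ we have the convergence in law of processes*
$$
\big(Z^N(\tau),\,N^{-2/5}D_k(N\tau)\big)_{\tau\le T}\Longrightarrow\big(Z(\tau),\,C_*L(\tau)\big)_{\tau\le T},
$$
*where*
$$
C_*=\frac34\,\Gamma\Big(\frac35\Big)\Big(\frac{8c_0}{5\sigma^2}\Big)^{2/5}(\operatorname{Re}\chi)^{-3/5}.
$$

*c) With probability tending to one, the units outside $K$ are never inactive on $[0,NT]$, and every interval of inactivity in $[0,NT]$ has length $O(N^{-3/20})$.*

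*Proof.* See Appendix A.

### Long-time behavior

We now take the constant baseline $\nu_N(t)=\nu$, so that the network starts with no past spikes. As in [21], the membrane potentials are the filtered processes
$$
V_j(t)=\int_{[0,t)}g_j(t-s)\,dH_j(s),
$$
where the $g_j$ are bounded and integrable. The next two conditions exclude runaway activity and competing attractors.

**(A4)** For every $p\ge2$ we have $\limsup_{N\to\infty}\sup_{t\ge0}\mathbb E|x(t)|^p<\infty$.

**(A5)** Every continuous, square-integrable stationary process $(X(t))_{t\in\mathbb R}$ which solves the rate equation
$$
X(t)=\nu+\int_0^\infty\gamma(s)X^+(t-s)\,ds \tag{2.3}
$$
is nonnegative.

**Theorem 2.2.** *Assume (A1)–(A5) with constant baseline, and let $t_N/N\to\infty$.*

*a) The conclusions of Theorem 2.1 hold with time counted from $t_N$, where $Z$ is now the stationary solution of (2.2).*

*b) Jointly for finitely many triples $(j,\tau,s)$ with $\tau\ge0$ and $s\in\mathbb R$, we have*
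$$
\frac1NV_j\big(t_N+P\lfloor N\tau/P\rfloor+s\big)\Longrightarrow \hat g_j(0)x_j^*+2\operatorname{Re}\big(\hat g_j(i\omega)v_je^{i\omega s}Z(\tau)\big),
$$
*and all joint moments and cumulants converge.*

*Proof.* See Appendix A.

There is no upper restriction on $t_N$. Hence the same limits are obtained by first letting time tend to infinity at fixed $N$, whenever that first limit exists.

## 3 Examples

### Inhibitory networks with synaptic filtering

Let $G$ be a delayed convolution of exponential kernels,
$$
\hat G(z)=\frac{G_0\,e^{-dz}}{(b_1+z)\cdots(b_n+z)},\qquad n\ge1,\quad b_l>0,\quad d\ge0,
$$
where $d>0$ or $n\ge3$. Define $\omega$ by $d\omega+\sum_l\arctan(\omega/b_l)=\pi$, and take the critical gain $G_0=\prod_l|b_l+i\omega|$.

**Proposition 3.1.** *Let $J$ be a symmetric positive semidefinite $m\times m$ matrix with nonnegative entries, whose largest eigenvalue is simple and equal to $1$. Let $\gamma(t)=-G(t)J$, and suppose that $x^*$ has positive entries. Then (A1)–(A5) hold, and $\operatorname{Re}(u^\top v)>0$.*

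*Proof.* See Appendix B.

For $m=1$ this covers a single population with delayed self-inhibition and any $\nu>0$.

### Excitatory-inhibitory pairs with exponential kernels

**Proposition 3.2.** *Let $\gamma(t)=We^{-bt}$ for $t>0$, where*
$$
W=\begin{pmatrix}w_{EE}&-w_{EI}\\ w_{IE}&-w_{II}\end{pmatrix},\qquad b,w_{EI},w_{IE}>0,\quad w_{II}\ge0,
$$
*and assume the criticality conditions*
$$
w_{EE}=2b+w_{II},\qquad \omega^2:=w_{EI}w_{IE}-(b+w_{II})^2>0 .
$$
*Suppose that $\nu_I>0$ and that $x^*$ has positive entries. Then (A1)–(A5) hold, with*
$$
K=\{E\},\qquad a=cb,\qquad \chi=\frac{(b+i\omega)(b+w_{II}+i\omega)}{2i\omega}.
$$

*Proof.* See Appendix B.

For instance, one may take $b=50$, $w_{EE}=110$, $w_{II}=10$, $w_{EI}=w_{IE}=100$ and $\nu=(2,1)$, for which $\omega=80$.

## 4 Cumulants and densities of membrane potentials

Throughout this section we work under the hypotheses of Theorem 2.2. Let $\varrho:=2aR^2/\sigma^2$. The radial moments of $\Pi_a$ are
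$$
m_n:=\mathbb E|Z(0)|^{2n}=R^{2n}\,\frac{\int_0^1y^ne^{\varrho y}\,dy}{\int_0^1e^{\varrho y}\,dy}.
$$
Using the partial Bell polynomials $B_{n,j}$, we set
$$
k_n:=n!\sum_{j=1}^n(-1)^{j-1}(j-1)!\,B_{n,j}\Big(\frac{m_1}{1!},\ldots,\frac{m_{n-j+1}}{(n-j+1)!}\Big).
$$

**Corollary 4.1.** *Given units $l_p$ and times $s_p\in\mathbb R$, let $A_p=\hat g_{l_p}(i\omega)v_{l_p}e^{i\omega s_p}$. The joint cumulants of even order satisfy*
$$
\lim_{N\to\infty}\frac{\langle\langle V_{l_1}(t_N+s_1)\cdots V_{l_{2n}}(t_N+s_{2n})\rangle\rangle}{N^{2n}}
=k_n\sum_{\substack{S\subset\{1,\ldots,2n\}\\ |S|=n}}\ \prod_{p\in S}A_p\prod_{p\notin S}\overline{A_p}.
$$
*Those of order $2n+1\ge3$ are $o(N^{2n+1})$.*

*Proof.* By rotation invariance, $\mathbb E\,e^{2\operatorname{Re}(AZ(0))}=\sum_{n\ge0}m_n|A|^{2n}/(n!)^2$. By the Faà di Bruno formula, its logarithm is $\sum_{n\ge1}k_n|A|^{2n}/(n!)^2$ for small $A$. Take $A=\sum_p\theta_pA_p$ with real $\theta_p$, extract the coefficient of $\prod_p\theta_p$, and apply Theorem 2.2. $\square$

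At the critical point $c=0$ we find $k_1=R^2/2$, $k_2=-R^4/6$ and $k_3=R^6/4$.

**Corollary 4.2.** *If $\hat g_j(i\omega)v_j\ne0$, then*
$$
\frac{V_j(t_N)-N\hat g_j(0)x_j^*}{2NR\,|\hat g_j(i\omega)v_j|}
$$
*converges in law to the distribution on $[-1,1]$ with density proportional to*
$$
e^{\varrho y^2}\int_0^{\sqrt{1-y^2}}e^{\varrho r^2}\,dr .
$$
*For $c=0$ this is the semicircle law $\frac2\pi\sqrt{1-y^2}\,dy$.*

*Proof.* By Theorem 2.2 and rotation invariance, the limit is the law of $\operatorname{Re}Z(0)/R$. $\square$

At the critical point the excess kurtosis therefore tends to $-1$, whatever the weights, kernels and filters. The limiting family is asymptotically Gaussian as $\varrho\to-\infty$, and tends to the arcsine law as $\varrho\to+\infty$.

When $a<0$, the linearized network is stable for large $N$. We compare the true variance with the value $\kappa^{(2)}_{\rm lin}$ obtained by inserting the signed kernel $\alpha_N\gamma$ and the baseline $N\nu$ in [21, Corollary 2.2].

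**Corollary 4.3.** *Let $a<0$, $v_l\neq0$ and $g_l(t)=e^{-t/\tau_s}$. Then*
$$
\lim_{N\to\infty}\frac{\operatorname{Var}V_l(t_N)}{\kappa^{(2)}_{\rm lin}}=1-\frac{|\varrho|}{e^{|\varrho|}-1}.
$$

*Proof.* With the resolvent $\rho_N$ and the linear mean $\bar x$ of Lemma A.1, the recursion of [21] at order two reads
$$
\kappa^{(2)}_{\rm lin}=N\sum_{j=1}^m\int_0^{t_N}f_j(t)^2\,\bar x_j(t_N-t)\,dt,\qquad f_j=g_l\mathbf 1_{\{j=l\}}+g_l*(\rho_N)_{l,j}.
$$
By (A.2) we have
$$
f_j(t)=2\operatorname{Re}\big((\hat g_l(i\omega)v_lu_j+o(1))e^{z_Nt}\big)+O(e^{-t/C}).
$$
Since $N\operatorname{Re}z_N\to a<0$ and $t_N/N\to\infty$, the transient terms in (A.5) contribute $o(N^2)$. Hence $\kappa^{(2)}_{\rm lin}\sim N^2|\hat g_l(i\omega)v_l|^2\sigma^2/|a|$.

By Corollary 4.1, the true variance is equivalent to $2N^2|\hat g_l(i\omega)v_l|^2m_1$. The ratio tends to $2|a|m_1/\sigma^2$, which is the stated value. $\square$

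In the examples of Section 3, this ratio takes every value in $(0,1)$ as $c$ ranges over $(-\infty,0)$.

The angle of reflection has no effect on the above quantities, but it enters the loss of phase coherence. By Theorem 2.2-b), covariances at lags of order $N$ are determined by $\mathbb E[Z(\tau)\overline{Z(0)}]$.

**Proposition 4.4.** *Let $a=0$, $p>0$ and $y=2R\sqrt p/\sigma$. In terms of the modified Bessel functions $I_1,I_2$, we have*
$$
\int_0^\infty e^{-p\tau}\,\mathbb E\big[Z(\tau)\overline{Z(0)}\big]\,d\tau=\frac{R^2}{p}\left(\frac12-\frac{2(1+i\beta)I_2(y)}{y\,\big(yI_1'(y)+i\beta I_1(y)\big)}\right).
$$

*Proof.* See Appendix C.

## Conclusion

Under (A1)–(A3), a rectified Hawkes network at the onset of oscillations is described by a reflected diffusion in a disc, whose parameters are explicit in terms of the linear theory. Under (A4)–(A5) this gives the leading order of its long-time statistics in closed form, in a regime where the linear formulas fail already for the variance. We have not treated the case $\operatorname{Re}\chi\le0$, several critical pairs of roots, or rates of convergence.

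## A Proofs of the limit theorems

Throughout, $N$ is large and $C$ denotes constants independent of $N$. Let $M(t)=H(t)-N\int_0^tx^+(s)\,ds$. For $p\ge2$ and deterministic $f$, the Burkholder–Rosenthal inequality gives
$$
\Big\|\sup_t\Big|\int_0^tf\,dM_j\Big|\Big\|_p\le C_p\big(\|f\|_{L^2}+\|f\|_{L^p}\big)(1+N\Lambda)^{1/2}, \tag{A.1}
$$
where $\Lambda$ bounds $\|x_j^+(s)\|_p$ on the support of $f$.

### Separation of the critical mode

Let $\rho_N=\alpha_N\gamma+\alpha_N\gamma*\rho_N$ be the resolvent, and let $\bar x=\nu_N+\rho_N*\nu_N$.

**Lemma A.1.** *We have $N\operatorname{Re}z_N\to a$. There are $\eta>0$ and vectors $u_N=u+O(1/N)$, $v_N=v+O(1/N)$ such that*
$$
\rho_N(t)=2\operatorname{Re}\big(e^{z_Nt}v_Nu_N^\top\big)+r_N(t),\qquad t>0, \tag{A.2}
$$
*where the supremum and total variation of $r_N$ on $(t,\infty)$ are $O(e^{-\eta t})$. Moreover,*
$$
x(t)=x_N^*+2\operatorname{Re}\big(v_N\zeta(t)\big)+O(q(t))+y_0(t), \tag{A.3}
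$$
*where*
$$
\zeta(t)=e^{z_Nt}\zeta(0)+\int_{[0,t)}e^{z_N(t-s)}u_N^\top\Big(x^-(s)\,ds+\frac{dM(s)}N\Big), \tag{A.4}
$$
$$
q(t)=\int_0^te^{-\eta(t-s)}|x^-(s)|\,ds,\qquad y_0(t)=\frac1N\int_{[0,t)}r_N(t-s)\,dM(s)+O(e^{-\eta t}).
$$
*For the equilibrium start, $\zeta(0)=0$ and the term $O(e^{-\eta t})$ is absent.*

*Proof.* By (A1), $|\hat\gamma(z)|\le C/(1+|z|)$ for $\operatorname{Re}z\ge-b_0/2$. We can therefore choose $\eta<b_0/2$ so that $\pm i\omega$ are the only zeros of $\det\Delta$ in $\{\operatorname{Re}z\ge-\eta\}$. By Rouché's theorem, $z_N$ and $\bar z_N$ are the only zeros of $\det\Delta_N$ there, and the residue $v_Nu_N^\top$ of $\Delta_N^{-1}$ at $z_N$ depends smoothly on $\alpha_N$. Since $u^\top\Delta'(i\omega)v=1$ and $\hat\gamma(i\omega)v=v$, implicit differentiation gives $z_N=i\omega+cu^\top v/N+O(N^{-2})$.

The Laplace transform of $\rho_N-\alpha_N\gamma$ is
$$
\Delta_N^{-1}-I-\alpha_N\hat\gamma=\alpha_N^2\hat\gamma^2\Delta_N^{-1}=O(|z|^{-2}).
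$$
Moving the inversion contour to $\operatorname{Re}z=-\eta$ gives (A.2) with $r_N(t)=O(e^{-\eta t})$. On $(0,\infty)$ we have $d\rho_N=\alpha_N\,d\mu+\alpha_N(\mu*\rho_N)\,dt$. Inserting (A.2) and using $\alpha_N\int e^{-z_Ns}\mu(ds)v_N=z_Nv_N$, we get $dr_N=\alpha_N\,d\mu+O(e^{-\eta t})\,dt$. This bounds the total variation.

Finally, substitute $dH/N=(x+x^-)\,ds+dM/N$ in (2.1) and solve the linear equation:
$$
x(t)=\bar x(t)+\int_{[0,t)}\rho_N(t-s)\big(x^-(s)\,ds+dM(s)/N\big).
$$
For the equilibrium start, $\bar x=x_N^*$. For the constant baseline, integration of (A.2) gives
$$
\bar x(t)=x_N^*+2\operatorname{Re}\Big(e^{z_Nt}v_N\frac{u_N^\top\nu}{z_N}\Big)-\int_t^\infty r_N(s)\nu\,ds, \tag{A.5}
$$
and we take $\zeta(0)=u_N^\top\nu/z_N$. In both cases (A.3) follows. $\square$

### Evolution over one period

Set
$$
h(t)=\frac{|\zeta(t)|^2-R^2}{2R},\qquad \delta_N=N^{-3/10},\qquad \varepsilon=\delta_N^{8/5}=N^{-12/25}.
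$$
We call an interval *quiet* if $|y_0|\le\varepsilon$ on it, and $|M(t)-M(t')|\le N\varepsilon$ for any two of its points with $|t-t'|\le P$. We say that $\mathcal S(\delta)$ holds at time $t$ if $h(t)\le\delta$ and $q(t)\le\delta^{5/4}$.

The next two lemmas are pathwise. In both, $\delta_0>0$ is a sufficiently small constant, and implied constants do not depend on $\delta$.

**Lemma A.2.** *Let $\delta_N\le\delta\le\delta_0$. Suppose that $[t,t+P]$ is quiet and that $\mathcal S(\delta)$ holds at $t$. Write $\zeta=\zeta(t)$, $h=h(t)$ and $\mathfrak e=q(t)+\delta^{3/2}$.*

*a) For $0\le s\le P$ we have $x^-(t+s)=O(\delta)$, $x_j(t+s)>0$ for $j\notin K$, and*
$$
x(t+s)=x^*+2\operatorname{Re}(ve^{i\omega_Ns}\zeta)+O(\mathfrak e).
$$

*b) We have $q(t+P)\le e^{-\eta P}q(t)+C\delta^{3/2}$.*

*c) For $k\in K$ we have $D_k(t+P)-D_k(t)=\frac34c_0P\,(h+O(\mathfrak e))_+^{1/2}$.*

*d) With $\xi=N^{-1}\int_{[t,t+P)}e^{z_N(t+P-s)}u_N^\top dM(s)=O(\varepsilon)$, we have*
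$$
\zeta(t+P)=e^{P\operatorname{Re}z_N}\zeta-c_0P\,\frac\zeta R\sum_{k\in K}\big(u_kv_k+O(\sqrt\delta)\big)\big(h+O(\mathfrak e)\big)_+^{3/2}+\xi .
$$

*Proof.* Since $x_j^*\ge2R|v_j|$, (A.3) gives
$$
|x^-(t+s)|\le C\big((|\zeta(t+s)|-R)_++q(t+s)+\varepsilon\big).
$$
By integration by parts, the martingale contribution to (A.4) over any part of the period is $O(\varepsilon)$. Thus the right-hand side is at most $C\delta+C\int_t^{t+s}|x^-|$. Gronwall's lemma gives $x^-=O(\delta)$ over the period, and therefore
$$
x(t+s)=x^*+2\operatorname{Re}(ve^{i\omega_Ns}\zeta)+O(\delta). \tag{A.6}
$$
In particular $x_j>0$ for $j\notin K$. If $h\le-C'\delta$ with $C'$ large enough, then all coordinates stay positive and a)–d) are immediate. We may therefore assume $h=O(\delta)$, so that $|\zeta|=R+h+O(\delta^2)$.

For $k\in K$, define $\varphi=\varphi_k(s)\in(-\pi,\pi]$ by
$$
e^{i\varphi}=-e^{i\omega_Ns}\frac{v_k\zeta}{|v_k\zeta|}.
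$$
By (A.6), $x_k(t+s)=2|v_k|(R-|\zeta|\cos\varphi)+O(\delta)$. Hence $x_k\le0$ forces $\varphi=O(\sqrt\delta)$, and $\int_t^{t+P}|x^-|=O(\delta^{3/2})$. This proves b). Inserting this bound in (A.3)–(A.4) proves a).

In the range $\varphi=O(\sqrt\delta)$, part a) reads
$$
-x_k(t+s)=2|v_k|\big(h-R\varphi^2/2+O(\mathfrak e)\big).
$$
The angle $\varphi$ runs once around the circle at speed $2\pi/P$. Bounding the error from above and below and integrating the resulting parabolas, we obtain c), as well as
$$
\int_t^{t+P}x_k^-(s)\,ds=c_0P|v_k|\,(h+O(\mathfrak e))_+^{3/2}.
$$
Wherever $x_k^-(t+s)>0$, the definition of $\varphi$ gives
$$
e^{z_N(P-s)}=-\big(v_k/|v_k|+O(\sqrt\delta)\big)\zeta/R.
$$
Part d) now follows from (A.4). $\square$

**Lemma A.3.** *Let $[t,t']$ be quiet, and suppose that $\mathcal S(\delta_0)$ holds at $t$. Then*
$$
h\le\delta_N,\qquad q\le C\delta_N^{3/2} \tag{A.7}
$$
*at all times $t+nP\le t'$ with $n\ge\sqrt N$. If $h(t)\le0$ and $q(t)=0$, then (A.7) holds for all $n\ge0$ with $t+nP\le t'$.*

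*Proof.* Suppose that $\mathcal S(\delta)$ holds at the start of a period, with $\delta_N\le\delta\le\delta_0$. Then $\mathfrak e=O(\delta^{5/4})$ and $\varepsilon\le\delta^{8/5}$. If $h\ge\delta/4$, Lemma A.2-d) shows that $h$ changes over the period by
$$
-c_0P\big(\operatorname{Re}\chi+O(\delta^{1/10})\big)h^{3/2}\le-\delta^{3/2}/C,
$$
where we used (A3). If $h<\delta/4$, its next value is at most $\delta/4+C\delta^{3/2}\le\delta/2$.

Together with Lemma A.2-b), this shows that $\mathcal S(\delta)$ is preserved, and that $\mathcal S(\delta/2)$ holds after $O(\delta^{-1/2})$ periods. By repeated halving, $\mathcal S(\delta_N)$ holds after $O(\delta_N^{-1/2})$ periods and is then preserved. Lemma A.2-b) gives the bound on $q$ after $O(\log N)$ further periods. In the last case of the statement, we apply the same argument with $\delta=\delta_N$ from the start. $\square$

Fix $T>0$. Let $t_*=0$ in the setting of Theorem 2.1, and $t_*=t_N-P\lfloor NT/P\rfloor$ in the setting of Theorem 2.2. We call $t_*+nP$, $n\in\mathbb Z$, the *grid times*.

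**Lemma A.4.** *There is an event $\Omega_N$, of probability tending to one, on which $[t_*,t_*+3NT]$ is quiet and (A.7) holds at all its grid times.*

*Proof. Step 1: noise.* Suppose that the oscillations of $M/N$ over intervals of length $P$ are $O(N^{-1/2})$ in every $L^p$, uniformly in the interval. Integrating by parts on successive periods and using the bounds on $r_N$, we get the same estimate for the supremum over one period of the stochastic integral in $y_0$. By Markov's inequality, one of these quantities exceeds $\varepsilon/2$ on one of $O(N)$ given periods with probability $O(N^{1-p/50})$. We take $p>50$.

*Step 2: equilibrium start.* Stop $M$ at the first time $T'$ at which $|x|$ exceeds $\Lambda:=|x^*|+2(R+1)|v|+2$. By (A.1), Step 1 applies to the stopped martingale. We work on the event where $[0,3NT]$ is quiet for it.

The Gronwall argument leading to (A.6) only uses the past. If $\mathcal S(\delta_N)$ holds at a grid time before $T'$, it therefore gives $|x|\le\Lambda-1$ up to the minimum of $T'$ and the next grid time. The jumps of $x$ are $O(1/N)$, so $T'$ is not reached in this period. By induction and Lemma A.3, the stopping has no effect on $[0,3NT]$ and (A.7) holds.

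*Step 3: constant baseline.* By (A4), (A.1) and Step 1, the interval $[t_*-2N,t_*+3NT]$ is quiet with probability tending to one. By Lemma A.3, it suffices to find a grid time in $\mathcal I=[t_*-2N,t_*-N]$ at which $\mathcal S(\delta_0)$ holds with probability tending to one.

Let $\tilde x=\nu+\alpha_N\gamma*x^+$. By (A1), (A4) and (A.1),
$$
\|x(t)-\tilde x(t)\|_4=O(N^{-1/2}),\qquad \|\tilde x(t)-\tilde x(t')\|_4\le C|t-t'|.
$$
Let $\Theta$ be independent and uniform on $\mathcal I$. By Kolmogorov's criterion, the processes $\tilde x(\Theta+\cdot)$ are tight for locally uniform convergence on $\mathbb R$. Their limit points are square-integrable, and stationary because $|\mathcal I|\to\infty$. They solve (2.3), as one sees by truncating the integral and using (A4). By (A5) and uniform integrability,
$$
\frac1N\int_{\mathcal I}\mathbb E|x^-(t)|\,dt\longrightarrow0 .
$$

The average of $\mathbb E\,q$ over the grid times in $\mathcal I$ therefore tends to zero. Choose a deterministic grid time $t$ with $[t,t+P]\subset\mathcal I$ and $\mathbb E\,q(t+P)\to0$. Then $\sup_{[t,t+P]}q$ and $\int_t^{t+P}|x^-|$ tend to zero in probability. By (A.3)–(A.4), uniformly in $s\in[0,P]$,
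$$
x(t+s)=x_N^*+2\operatorname{Re}\big(v_Ne^{z_Ns}\zeta(t)\big)+o_{\mathbb P}(1).
$$
If $h(t)>\delta_0$ and the error term is small, then $\int_t^{t+P}x_k^-$ is bounded below by a positive constant for $k\in K$. Hence $\mathbb P(h(t)>\delta_0)\to0$. $\square$

### The boundary layer

For $0\le n\le 2NT/P+1$, let $Z_n$ and $h_n$ be the values of $\zeta$ and $h$ at time $t_*+nP$. Let $\xi_{n+1}$ be the term $\xi$ of Lemma A.2 for the following period. For the equilibrium start, we define it from the stopped martingale, which changes nothing on $\Omega_N$.

The $\xi_n$ are martingale differences with $\|\xi_n\|_p=O(N^{-1/2})$. Let $Q_n$ and $Q_n'$ be the associated continuous-time predictable brackets, so that $|\xi_n|^2-Q_n$ and $\xi_n^2-Q_n'$ are martingale differences, of order $1/N$ in every $L^p$.

From now on, $o(1)$ and $O(\cdot)$ denote bounds that hold on $\Omega_N$, uniformly in $n$. By Lemma A.2-a),
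$$
Q_{n+1}=\frac1N\sum_j|u_j|^2\int_0^P\big(x_j^*+2\operatorname{Re}(v_je^{i\omega_Ns}Z_n)+o(1)\big)\,ds .
$$
The same formula holds for $Q_{n+1}'$ with $u_j^2e^{-2i\omega_Ns}$ under the integral in place of $|u_j|^2$. The parenthesis has no second harmonic, so
$$
Q_n=(\sigma^2+o(1))\frac PN,\qquad Q_n'=o(1/N). \tag{A.8}
$$

We rescale the distance to the boundary by setting
$$
\ell=N^{-2/5},\qquad s_n=\frac{h_n}\ell,\qquad \vartheta=P\ell^{3/2}=\frac P{N\ell},\qquad c_1=c_0\operatorname{Re}\chi .
$$
We use the weights $E(s)=\min(1,e^s)$ and $U(s)=E(s)+s_+^{3/2}$. By (A.7), we have $\mathfrak e=O(N^{-9/20})=o(\ell)$. Moreover $(s+o(1))_+^r=s_+^r+o(1)U(s)$ for $r=1/2$ and $r=3/2$. Lemma A.2-d) thus becomes
$$
Z_{n+1}-Z_n=(a+o(1))\frac PNZ_n-\vartheta\frac{Z_n}R\big(c_0\chi\,(s_n)_+^{3/2}+o(1)U(s_n)\big)+\xi_{n+1}. \tag{A.9}
$$
Since $s_n\le N^{1/10}$, each term on the right is $O(N^{-9/20})=o(\ell)$. With $\xi^\circ_{n+1}=R^{-1}\operatorname{Re}(\overline{Z_n}\xi_{n+1})\mathbf 1_{\{|Z_n|\le R+1\}}$, it follows that
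$$
h_{n+1}-h_n=\xi_{n+1}^\circ-\vartheta\big(c_1(s_n)_+^{3/2}+o(1)U(s_n)\big)+O\big(N^{-1}+|\xi_{n+1}|^2\big). \tag{A.10}
$$
Define
$$
L_n=c_1\vartheta\sum_{p<n}(s_p)_+^{3/2},\qquad \mathcal U=\vartheta\sum_pU(s_p),
$$
where the last sum runs over all the periods considered.

**Lemma A.5.** *The variables $\mathcal U$ are bounded in probability, and uniformly in $n$,*
$$
\vartheta\sum_{p<n}(s_p)_+^{1/2}=\varkappa L_n+o_{\mathbb P}(1),\qquad \varkappa:=\Gamma\Big(\frac35\Big)\Big(\frac8{5\sigma^2}\Big)^{2/5}c_1^{-3/5}.
$$

*Proof. Step 1: an approximate Itô formula.* Let $F\in C^2(\mathbb R)$ satisfy
$$
F(-\infty)=0,\qquad |F'|+|F''|\le CE,\qquad \lim_{r\to0}\sup_s\frac{|F''(s+r)-F''(s)|}{E(s)}=0.
$$
We have $s_{n+1}-s_n=o(1)$, and by (A.10),
$$
\ell^{-1}\big|(h_{n+1}-h_n)^2-(\xi^\circ_{n+1})^2\big|=o(1)\big(\vartheta U(s_n)+N^{-1}+|\xi_{n+1}|^2\big).
$$
Since $N^{-1}=o(\vartheta)$, Taylor's formula yields
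$$
\begin{aligned}
\ell\big(F(s_{n+1})-F(s_n)\big)={}&F'(s_n)\xi^\circ_{n+1}-c_1\vartheta(s_n)_+^{3/2}F'(s_n)+F''(s_n)\frac{(\xi_{n+1}^\circ)^2}{2\ell}\\
&+o(1)\Big(\vartheta U(s_n)+E(s_n)\frac{|\xi_{n+1}|^2}\ell\Big).
\end{aligned}
$$
We sum over $n$ and use the identity
$$
2R^2(\xi_{n+1}^\circ)^2=|Z_n|^2|\xi_{n+1}|^2+\operatorname{Re}(\overline{Z_n}^{\,2}\xi_{n+1}^2),\qquad |Z_n|\le R+1.
$$
Replacing $|\xi|^2$ and $\xi^2$ by $Q$ and $Q'$ produces martingales with bounded predictable coefficients and variance $O(N^{-1}\ell^{-2})=O(N^{-1/5})$. In particular, (A.8) gives
$$
\ell^{-1}\sum_nE(s_n)|\xi_{n+1}|^2\le C\,\mathcal U+o_{\mathbb P}(1). \tag{A.11}
$$

Next, $|Z_n|^2/R^2=1+2\ell s_n/R$ equals $1+o(1)$ unless $s_n<-\ell^{-1/2}$, and such indices contribute $O(Ne^{-N^{1/5}})$ in total. Finally $\ell|F(s_n)|\le C(\ell+\delta_N)$. With
$$
\mathcal AF(s)=\frac{\sigma^2}4F''(s)-c_1s_+^{3/2}F'(s),
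$$
we obtain, uniformly in $n$,
$$
\sum_{p<n}F'(s_p)\xi^\circ_{p+1}+\vartheta\sum_{p<n}\mathcal AF(s_p)=o_{\mathbb P}(1)(1+\mathcal U). \tag{A.12}
$$
The first sum is a martingale bounded in $L^2$.

*Step 2: the bound on $\mathcal U$.* Since $-R/2\le h_n\le\delta_N$, summing (A.10) gives
$$
\vartheta\sum_p(s_p)_+^{3/2}=O_{\mathbb P}(1)+o(1)\,\mathcal U.
$$
Apply (A.12) to $F(s)=\log(1+e^s)$, for which $F''\ge E/4$ and $0\le F'\le1$. This gives $\vartheta\sum_pE(s_p)=O_{\mathbb P}(1)+o_{\mathbb P}(1)\,\mathcal U$. Adding the two estimates shows that $\mathcal U=O_{\mathbb P}(1)$.

*Step 3: the constant.* Let $\Phi(s)=8c_1s^{5/2}/(5\sigma^2)$, so that $\varkappa=4\sigma^{-2}\int_0^\infty r^{1/2}e^{-\Phi(r)}dr$. Define $F=0$ on $(-\infty,0]$ and
$$
F'(s)=\varkappa-\frac4{\sigma^2}e^{\Phi(s)}\int_s^\infty r^{1/2}e^{-\Phi(r)}\,dr,\qquad s\ge0 .
$$
Then $\mathcal AF(s)=s_+^{1/2}-\varkappa c_1s_+^{3/2}$. An integration by parts gives, for $s>0$,
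$$
0\le F''(s)=\frac4{\sigma^2}s^{3/2}e^{\Phi(s)}\int_s^\infty r^{-2}e^{-\Phi(r)}\,dr\le C\min(s^{1/2},s^{-2}).
$$
Thus $F$ satisfies the conditions of Step 1. By (A.11), the martingale in (A.12) has quadratic variation $O_{\mathbb P}(\ell)$. Its largest jump tends to zero in $L^2$, so it tends to zero uniformly in probability. Equation (A.12) now gives the claim. $\square$

### Passage to the limit

*Proof of Theorem 2.1 and Theorem 2.2-a).* Let $Z^N(\tau)$, $L^N(\tau)$ and $B^N(\tau)$ be the values of $Z_n$, $L_n$ and $\sigma^{-1}\sum_{p\le n}\xi_p$ at $n=\lfloor N\tau/P\rfloor$. By (A.9) and Lemma A.5, uniformly for $\tau\le2T$,
$$
Z^N(\tau)=Z^N(0)+a\int_0^\tau Z^N(r)\,dr+\sigma B^N(\tau)-\frac{1+i\beta}R\int_0^\tau Z^N(r-)\,dL^N(r)+o_{\mathbb P}(1). \tag{A.13}
$$

We first prove tightness. A sum of $n$ consecutive terms $\xi_p$ or $\xi_p^\circ$ has fourth moment $O((n/N)^2)$. The corresponding rescaled processes are therefore C-tight, that is, tight with continuous limit points. By (A.8), $\sum_{p\le n}|\xi_p|^2=\sigma^2nP/N+o_{\mathbb P}(1)$. Hence (A.10) can be written as
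$$
h_n=h_0+Y_n-L_n+o_{\mathbb P}(1),
$$
where the rescaled process $Y$ is C-tight.

Given $n<n'$, either $L_{n'}=L_n$, or there are a first index $p$ and a last index $p'$ in $[n,n')$ at which $h$ is positive. In the second case $|h_{p'}-h_p|\le\delta_N$, and a single step of $L$ is $o(1)$, so
$$
L_{n'}-L_n=Y_{p'}-Y_p+o_{\mathbb P}(1).
$$
Thus $L^N$ is C-tight, and so is $Z^N$ by (A.13).

Let $(Z,L,B)$ be a limit point. The processes
$$
B^N,\qquad \sigma^2|B^N|^2-\sum Q_p,\qquad \sigma^2(B^N)^2-\sum Q_p'
$$
are martingales bounded in $L^2$, for a filtration to which $Z^N$ and $L^N$ are adapted. By (A.8) and Lévy's characterization, $B$ is a complex Brownian motion for the filtration of $(Z,L,B)$.

By (A.7) we have $|Z|\le R$. The Stieltjes integrals in (A.13) converge, and so does $\int(R-|Z^N(r-)|)_+\,dL^N(r)$, which vanishes identically. Hence $(Z,L)$ solves (2.2).

Lemma A.2-c) and Lemma A.5 give, for $k\in K$,
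$$
\ell\big(D_k(t_*+nP)-D_k(t_*)\big)=\frac{3c_0}4\,\vartheta\sum_{p<n}\big((s_p)_+^{1/2}+o(1)U(s_p)\big)=C_*L_n+o_{\mathbb P}(1).
$$
For the equilibrium start we have $Z(0)=0$, and uniqueness in law proves Theorem 2.1-b). Parts a) and c) follow from Lemma A.2 with $\delta=\delta_N$.

In the setting of Theorem 2.2, we shift the index by $\lfloor NT/P\rfloor$, so that time is counted from $t_N$. Every limit point of $\zeta(t_N)$ is the value at time $T$ of a solution of (2.2). By Lemma C.1, its law is within $Ce^{-T/C}$ of $\Pi_a$ in total variation. As $T$ is arbitrary, this law is $\Pi_a$, which proves Theorem 2.2-a). $\square$

*Proof of Theorem 2.2-b).* Let $t=t_N+P\lfloor N\tau/P\rfloor+s$. By (A.1) and (A4), $V_j(t)/N$ is bounded in every $L^p$, and it differs from $\int_0^tg_j(r)x_j^+(t-r)\,dr$ by $O(N^{-1/2})$ in $L^p$. By Lemma A.2-a) and (A.9), locally uniformly in $r$,
$$
x_j^+(t-r)=x_j^*+2\operatorname{Re}\big(v_je^{i\omega(s-r)}Z^N(\tau)\big)+o_{\mathbb P}(1).
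$$
The contribution of large $r$ is controlled by (A4) and the integrability of $g_j$. This gives joint convergence in law, and the $L^p$ bounds give convergence of moments. $\square$

## B Proofs for the examples

The next lemma adapts the multiplier method of Zames and Falb [23] and the off-axis circle criterion of Cho and Narendra [6] to a case where the frequency inequality degenerates at one point.

**Lemma B.1.** *Let $\gamma$ satisfy (A1), and let $\nu=\Delta(0)x^*$, where $x^*$ has positive entries. Suppose that for some $\theta\in(-\pi/2,\pi/2)$ and $\omega>0$, the Hermitian part of $e^{i\theta}\Delta(iy)$ is positive definite for all $y\ge0$, $y\ne\omega$. Then (A5) holds.*

*Proof.* Let $X$ be as in (A5), and let $S$ be the matrix spectral measure of $X^+$. By (2.3) and (A1), $\|X(t+s)-X(t)\|_2\le C|s|$, hence $\int y^2\operatorname{tr}S(dy)<\infty$.

The function $s\mapsto\mathbb E[X^+(0)\cdot X^-(s)]$ is nonnegative and vanishes at $s=0$. Since $X^-=X^+-\gamma*X^+-\nu$, this means that
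$$
\operatorname{Re}\int_{(0,\infty)}(1-e^{iys})\operatorname{tr}\big(\Delta(iy)S(dy)\big)\le0,\qquad s\in\mathbb R .
$$
Choose $r\in(2|\theta|/\pi,1)$. We have
$$
\int_0^\infty(1-e^{\mp iys})s^{-1-r}\,ds=C_r\,y^re^{\pm i\pi r/2},\qquad C_r>0,
$$
and $e^{i\theta}$ is a positive combination of $e^{\pm i\pi r/2}$. By Fubini's theorem,
$$
\int_{(0,\infty)}y^r\operatorname{Re}\operatorname{tr}\big(e^{i\theta}\Delta(iy)S(dy)\big)\le0 .
$$
The Hermitian part of $e^{i\theta}\Delta(iy)$ is positive definite for $y\neq\omega$, and semidefinite at $\omega$ by continuity. Hence $S$ is carried by $\{0,\pm\omega\}$.

It follows that $X^+$ and $X^-$ are almost surely trigonometric polynomials. As $X_j^+X_j^-=0$, one of $X_j^+$, $X_j^-$ vanishes identically for each $j$. The time averages $p$ and $p'$ of $X^+$ and $X^-$ therefore satisfy $p\cdot p'=0$ and $p'=\Delta(0)(p-x^*)$. Consequently,
$$
(p-x^*)^\top\Delta(0)(p-x^*)=-x^*\cdot p'\le0 .
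$$
The hypothesis at $y=0$ gives $p=x^*$. Thus $p'=0$ and $X^-=0$. $\square$

*Proof of Proposition 3.1.* Condition (A1) is clear. Since $\gamma\le0$ we have $x\le\nu$, and (A4) follows from (A.1).

For $y\ge0$, write $\hat G(iy)=e^{-i\varphi}/f(\varphi)$, where $\varphi=d\cdot y+\sum_l\arctan(y/b_l)$. The derivatives of $\varphi$ and $\log f$ with respect to $y$ are
$$
A=d+\sum_l\frac{b_l}{b_l^2+y^2},\qquad B=\sum_l\frac y{b_l^2+y^2}.
$$
They satisfy $\partial_yA\le0$ and $\partial_yB\ge-B^2$. Therefore $f$ is convex in $\varphi$:
$$
\frac{f''}f=\frac{A\,\partial_yB-B\,\partial_yA}{A^3}+\frac{B^2}{A^2}\ge0 .
$$
We have $f(\pi)=1$, and we define $\theta\in(0,\pi/2)$ by $\tan\theta=f'(\pi)$. With $t=\varphi-\pi\ge-\pi$,
$$
\operatorname{Re}\big(e^{i\theta}(1+\hat G(iy))\big)=\frac{\cos\theta}{f(\varphi)}\big(f(\pi+t)-\cos t-\tan\theta\sin t\big).
$$
For $t>0$ the last factor is positive, since $f(\pi+t)\ge1+t\tan\theta$. For $-\pi\le t<0$ it equals
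$$
\int_t^0\sin(r-t)\,(f+f'')(\pi+r)\,dr>0.
$$
By convex combination, $\operatorname{Re}\big(e^{i\theta}(1+\lambda\hat G(iy))\big)>0$ for all $\lambda\in[0,1]$ and $y\ge0$, except at $(\lambda,y)=(1,\omega)$. Diagonalizing $J$ and applying Lemma B.1 proves (A5).

For $0\le\lambda<1$, the function $1+\lambda\hat G$ has no zero on the imaginary axis. By homotopy from $\lambda=0$, it has none in the right half-plane. By Hurwitz's theorem, $1+\hat G$ has none in the open right half-plane, and its zeros on the axis are $\pm i\omega$. These are simple because $\hat G'(i\omega)=A(\omega)-iB(\omega)\neq0$. This proves (A2).

If $\mathbf e$ is a real unit eigenvector of $J$ for the eigenvalue $1$, then
$$
vu^\top=\frac{\mathbf e\,\mathbf e^\top}{A(\omega)-iB(\omega)}.
$$
Since $\mathbf e_k\ne0$ for $k\in K$, we obtain (A3) and $\operatorname{Re}(u^\top v)>0$. $\square$

*Proof of Proposition 3.2.* Let $b'=b+w_{II}$. The matrix $W-bI$ has trace $0$ and determinant $\omega^2$, so
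$$
\det\Delta(z)=\frac{z^2+\omega^2}{(z+b)^2},\qquad vu^\top=\frac{b+i\omega}{2i\omega}\big(W-bI+i\omega I\big).
$$
This gives (A2) and $u^\top v=b+i\omega$, while (A1) is clear.

Solutions of (2.3) satisfy $X'=b(\nu-X)+WX^+$. In particular,
$$
X_I'\ge b\nu_I>0\quad\text{whenever }X_I\le0. \tag{B.1}
$$
The nonnegative solution $x^*+2R\operatorname{Re}(ve^{i\omega t})$ therefore cannot have a zero in its coordinate $I$. Hence $K=\{E\}$, $\chi$ has the stated value, and $\operatorname{Re}\chi=w_{EE}/2>0$.

*Condition (A5).* By (B.1), $X_I$ is eventually positive along any solution. A stationary solution thus has $X_I\ge0$, and
$$
X_I(t)=\int_0^\infty e^{-b's}\big(b\nu_I+w_{IE}X_E^+(t-s)\big)\,ds .
$$
After substitution, $X_E$ solves a scalar equation of the form (2.3), with equilibrium $x_E^*$ and characteristic function
$$
\Delta_E(z)=\frac{z^2+\omega^2}{(z+b)(z+b')}.
$$
Let $\varphi(y)=\arctan(y/b)+\arctan(y/b')$ and $\theta=\varphi(\omega)-\pi/2$. Then $\operatorname{Re}(e^{i\theta}\Delta_E(iy))$ has the sign of $(\omega^2-y^2)\sin(\varphi(\omega)-\varphi(y))$, which is positive for $y\ge0$, $y\ne\omega$. Lemma B.1 gives $X_E\ge0$.

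*Condition (A4).* Let $\phi_t$ be the flow of the homogeneous equation $X'=-bX+WX^+$. The half-plane $\{X_E\le0\}$ is forward invariant, and trajectories in it tend to zero.

Every trajectory enters this half-plane. Indeed, suppose that $X_E>0$ forever. While $X_I\le0$, the coordinate $X_E$ increases and $X_I'\ge w_{IE}X_E$. So $X_I$ becomes positive and remains so. From then on $X'=(W-bI)X$, whose solutions are periodic with mean zero, a contradiction.

By compactness of the unit circle, every trajectory halves its norm at some time in a fixed interval $[1,T_0]$. By homogeneity and iteration, there is $T_1$ with $|\phi_{T_1}(X)|\le|X|/4$ for all $X$.

The stochastic system reads
$$
dx=(b\nu-bx+\alpha_NWx^+)\,dt+\alpha_NW\,dM/N.
$$
Let $\Lambda=\sup_{0\le s\le T_1}\|x(t+s)\|_p<\infty$. Gronwall's lemma and (A.1) give
$$
\|x(t+s)-\phi_s(x(t))\|_p\le C(1+\Lambda/N),\qquad 0\le s\le T_1 .
$$
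For large $N$ we deduce first that $\Lambda\le C(1+\|x(t)\|_p)$, and then that $\|x(t+T_1)\|_p\le\frac12\|x(t)\|_p+C$. Iteration proves (A4). $\square$

## C The reflected diffusion in the disc

We use two classical facts about normal reflection. A stochastic differential equation with Lipschitz coefficients, normally reflected in a convex domain, has a pathwise unique strong solution [22]. In a disc, the normally reflected diffusion with generator $D\nabla^2+\nabla\Psi\cdot\nabla$ has an invariant density proportional to $e^{\Psi/D}$.

**Lemma C.1.** *For every initial distribution on the closed disc, (2.2) has a solution, and $(Z,L)$ is unique in law. The distribution $\Pi_a$ is invariant, and the total variation distance between the law of $Z(\tau)$ and $\Pi_a$ is at most $Ce^{-\tau/C}$, uniformly in the initial distribution.*

*Proof.* The invertible change of variables
$$
\tilde Z=e^{i\beta L/R}Z,\qquad d\tilde B=e^{i\beta L/R}dB
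$$
turns (2.2) into the same equation with $\beta=0$, driven by the Brownian motion $\tilde B$. This gives existence, uniqueness in law and the strong Markov property.

While $|Z|\ge R/2$, Itô's formula gives $d|Z|\le C\,d\tau+(\sigma/\sqrt2)\,dB_0$ for a standard real Brownian motion $B_0$. The process therefore reaches $\{|z|\le R/2\}$ by time $1$ with probability bounded below. The Ornstein–Uhlenbeck process killed on $\{|z|=R\}$ has a transition density bounded below between points of this smaller disc, for times in $[1,2]$. Thus Doeblin's condition holds at time $2$. It follows that there is a unique invariant law, with uniform exponential convergence.

By uniqueness, the invariant law is rotation invariant. Since $|Z|=|\tilde Z|$ and $\Pi_a$ is invariant for $\tilde Z$, its radial part is that of $\Pi_a$. Hence it equals $\Pi_a$. $\square$

*Proof of Proposition 4.4.* In polar coordinates $z=re^{i\varphi}$, let
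$$
f(z)=\frac{e^{i\varphi}}p\left(r-\frac{(1+i\beta)R\,I_1(yr/R)}{yI_1'(y)+i\beta I_1(y)}\right).
$$
This function is smooth. It satisfies $pf-\frac{\sigma^2}4\nabla^2f=z$ in the disc, and $\partial_rf+\frac\beta R\partial_\varphi f=0$ on the circle. By Itô's formula, $f(z)=\int_0^\infty e^{-p\tau}\mathbb E_z[Z(\tau)]\,d\tau$. We conclude by integrating $\bar zf(z)$ against the uniform law on the disc, using $(y^2I_2(y))'=y^2I_1(y)$. $\square$
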